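# A Short Proof of Finite Difference Error Estimates for Elliptic Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the first-order error estimates of Borzì and Kunisch for the five-point discretization of a box-constrained elliptic control problem on a rectangle. The weight of the cost is positive, the data are in $L^2$, and the bounds are Lipschitz continuous. The proof rests on the monotonicity of the pointwise projection and on summation by parts, and it quotes no stability or convergence theorem. For a general measurable control region the estimates contain a geometric term, which is $O(h)$ if the region is bounded by finitely many rectifiable curves. If the control acts on the whole rectangle and the bounds are also in $H^2$, the argument gives second-order accuracy for the state, the adjoint, and the nodal values of the control.

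**Keywords:** constrained optimal control problems, finite differences, error estimates

**AMS Subject Classification:** 49J20, 49M25, 65N06, 65N15

## 1. Introduction

The accuracy of finite element approximations to control-constrained elliptic problems has been studied for a long time [6, 10, 13, 14]. For finite differences, the unconstrained case is analyzed in [3]. The constrained case is treated by Borzì and Kunisch [2]. Their main theoretical result, estimates (15)–(17) of that paper, is that control, state, and adjoint converge with order $h$ in the discrete $L^2$-norm.

The proof in [2] is the only one known to us for this scheme. It estimates the control first, by a stability lemma of Malanowski [13] carried over from finite elements. It then uses $H^1$-regularity of the control, Lipschitz continuity of the adjoint, the second-order convergence theorem for the five-point scheme [9], and discrete $H^1$-stability. The usual finite element device of adding two variational inequalities [6, 10] can replace the stability lemma, but it also takes a linear convergence theorem as input.

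In this paper none of these results is used, and the state is estimated first. We insert the exact state into the discrete adjoint equation, project, and solve the discrete state equation. A one-line computation shows that the change produced by this sweep bounds the error of the discrete optimal state. Only Poisson problems remain, and a single elementary inequality handles all of them. Apart from the optimality system with its $H^2$-regularity, we quote only the Sobolev and Morrey inequalities.

The argument also settles two points that are passed over in [2]. It does not need a Lipschitz continuous adjoint, which $L^2$ data do not guarantee. It also accounts for the grid cells cut by the boundary of the control region, without any restriction on which the estimates are false.

The tools have a history. Monotonicity of the optimality system underlies [6, 10], and the system with the control eliminated is analyzed in [7]. Nodal values of the control are used in the mass lumping analysis of [15]. The identities (8) and (9) below, and their use in a duality argument, are classical for difference schemes with nonsmooth solutions [11, 16]. Measuring errors by local oscillations is the approach of [18]. Our contribution is the short route from these tools to the estimates.

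Sections 2 and 3 describe the problem and its discretization and state the result. The complete proof is in Section 4. In Section 5, which is not needed for that proof, we obtain the higher rates observed numerically in [2], for control on the whole domain and under additional smoothness assumptions. Conclusions follow in Section 6.

## 2. The constrained optimal control problem

Let $\Omega=(0,L_1)\times(0,L_2)$, and let $\omega\subset\Omega$ be a measurable set with characteristic function $\chi$. Throughout we assume that
$$\nu>0,\qquad g,z\in L^2(\Omega),\qquad \underline u,\bar u\in C^{0,1}(\bar\Omega),\qquad \underline u\le\bar u\ \text{ in }\omega. \tag{1}$$
The problem is to minimize
$$\frac12\|y-z\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\omega)}^2$$
subject to $-\Delta y=\chi u+g$ in $\Omega$, $y=0$ on $\partial\Omega$, and $\underline u\le u\le\bar u$ a.e. in $\omega$.

Define the pointwise operation
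$$\Pi v=\max\{\underline u,\min\{\bar u,v/\nu\}\}.$$
At each point, $\Pi v$ is a nondecreasing function of the value of $v$, with Lipschitz constant $1/\nu$.

The problem has a unique solution, characterized by the optimality system [12]
$$-\Delta y=\chi u+g,\qquad -\Delta p=z-y,\qquad u=\Pi p, \tag{2}$$
with $y,p\in H_0^1(\Omega)$. Since $\Omega$ is convex and the right-hand sides are in $L^2(\Omega)$, we have $y,p\in H^2(\Omega)\subset C(\bar\Omega)$; see [8].

Cell averages of the control near $\partial\omega$ involve values outside $\omega$, and in [2] the control is regarded as an element of $H^1(\Omega)$. Accordingly, we let $u=\Pi p$ define $u$ on all of $\bar\Omega$.

## 3. Finite difference discretization

Let $h$ be such that $L_1/h$ and $L_2/h$ are integers greater than one, and put $\Omega_h=h\mathbb Z^2\cap\Omega$. Functions on $\Omega_h$ are extended by zero to the boundary nodes. We write
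$$(v,w)=h^2\sum_{x\in\Omega_h}v(x)w(x),\qquad |v|_0=(v,v)^{1/2},\qquad |v|_{L^1_h}=h^2\sum_{x\in\Omega_h}|v(x)|,$$
and $|v|_\infty=\max_{\Omega_h}|v|$. Note that $|v|_{L_h^1}\le|\Omega|^{1/2}|v|_0$. In discrete expressions, functions such as $y,p,u,\chi$ stand for their values at the nodes. Constants $c$ may depend on the data, including $\nu$, but not on $h$.

The five-point operator is $A=-\Delta_h=A_1+A_2$, where
$$A_iv(x)=h^{-2}\big(2v(x)-v(x+he_i)-v(x-he_i)\big).$$
The matrices $A_1,A_2,A$ are symmetric and positive definite.

For $x\in\Omega_h$, let $R_hv(x)$ be the mean of $v$ over $x+(-h/2,h/2)^2$, and let
$$T_iv(x)=\int_{-1}^1(1-|t|)\,v(x+the_i)\,dt,\qquad \tilde R_h=T_1T_2 .$$
Thus $\tilde R_h$ is the twice iterated cell mean of [2], normalized to reproduce constants. We call $R_h,T_1,T_2,\tilde R_h$ the *averages*. At $x$, each of them integrates against a probability measure on the square $Q_x=x+(-h,h)^2\subset\Omega$. No point belongs to more than four of these squares.

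The discrete problem is to minimize $\frac12|y_h-\tilde R_hz|_0^2+\frac\nu2|\chi u_h|_0^2$ subject to $Ay_h=\chi u_h+\tilde R_hg$ and $\underline u\le u_h\le\bar u$ on $\omega_h=\omega\cap\Omega_h$. This is a strictly convex quadratic program for the values of $u_h$ on $\omega_h$. Its solution is characterized by
$$Ay_h=\chi u_h+\tilde R_hg,\qquad Ap_h=\tilde R_hz-y_h,\qquad u_h=\Pi p_h. \tag{3}$$
As before, the last equation defines $u_h$ on all of $\Omega_h$. An estimate on $\Omega_h$ includes the one on $\omega_h$.

The resolution of the control region by the grid is measured by
$$m_h=|\chi-\tilde R_h\chi|_{L^1_h}.$$

**Theorem 1.** *Assume (1). The solutions of (2) and (3) satisfy*
$$|u_h-R_hu|_0+|y_h-R_hy|_0+|p_h-R_hp|_0\le c\,(h+m_h). \tag{4}$$
*If $\partial\omega$ is covered by finitely many rectifiable curves, in particular if $\omega=\Omega$ or $\omega$ is a Lipschitz domain, then $m_h\le ch$ and*
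$$|u_h-R_hu|_0\le ch,\qquad |y_h-R_hy|_0\le ch,\qquad |p_h-R_hp|_0\le ch. \tag{5}$$

The estimates (5) are (15)–(17) of [2]. No condition on $\omega$ is stated there, but some condition is necessary. To see this, take $g=0$ and $\underline u=\bar u=1$. Let $\omega$ be an open set with $|\omega|<|\Omega|$ that contains the countably many nodes of all the grids. Then $y_h$ is the same as for $\omega=\Omega$. It therefore converges to the solution of the Poisson problem with right-hand side $1$, whereas $y$ has right-hand side $\chi$.

## 4. Proof of the error estimates

For continuous $v$ and $x\in\Omega_h$, put $\operatorname{osc}v(x)=\sup_{Q_x}|v-v(x)|$. Every average $M$ satisfies $|v-Mv|\le\operatorname{osc}v$ at each node.

Morrey's inequality on a square [1] states that $\operatorname{osc}v(x)\le ch^{1/2}\|\nabla v\|_{L^4(Q_x)}$ for $v\in W^{1,4}(\Omega)$. Hence
$$|\operatorname{osc}v|_0^4\le|\Omega|\,h^2\sum_{x\in\Omega_h}(\operatorname{osc}v(x))^4\le ch^4\|\nabla v\|^4_{L^4(\Omega)}.$$
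This applies to $y,p\in H^2(\Omega)\subset W^{1,4}(\Omega)$. Since the bounds are Lipschitz continuous, we also have $\operatorname{osc}u\le\nu^{-1}\operatorname{osc}p+ch$. Therefore
$$|\operatorname{osc}y|_0+|\operatorname{osc}p|_0+|\operatorname{osc}u|_0\le ch. \tag{6}$$

The first lemma decouples the optimality system. Starting from the exact state, define grid functions $\tilde p$ and $\tilde y$ by
$$A\tilde p=\tilde R_hz-y,\qquad A\tilde y=\chi\,\Pi\tilde p+\tilde R_hg. \tag{7}$$

**Lemma 1.** $\ |y_h-y|_0\le|\tilde y-y|_0$.

**Proof:** By (3) and (7), $y_h-y=-A(p_h-\tilde p)$ and $A(y_h-\tilde y)=\chi(\Pi p_h-\Pi\tilde p)$. Since $A$ is symmetric and $\Pi$ is nondecreasing,
$$(y_h-\tilde y,\,y_h-y)=-\big(\chi(\Pi p_h-\Pi\tilde p),\,p_h-\tilde p\big)\le0 .$$
Thus $|y_h-y|_0^2\le(\tilde y-y,\,y_h-y)$, and the Cauchy–Schwarz inequality gives the claim. □

The second lemma contains all that we need about the Poisson equation.

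**Lemma 2.** *Let $v\in H^2(\Omega)\cap H_0^1(\Omega)$, let $v_h$ be any grid function, and define the residual $r=\tilde R_h(-\Delta v)-Av_h$. Then*
$$|v-v_h|_0\le|v-T_1v|_0+|v-T_2v|_0+|\Omega|^{1/2}|r|_{L_h^1}.$$

**Proof:** Integrating by parts twice shows that $T_i\partial_i^2$ is the central second difference quotient in $x_i$. Hence $\tilde R_h\partial_1^2v$ is the second difference quotient of $T_2v$ in $x_1$, first for smooth $v$ and by density for $v\in H^2(\Omega)$. The same holds with the indices exchanged. Since $T_2v$ vanishes at the nodes on the vertical sides of $\Omega$, and $T_1v$ at those on the horizontal sides, we obtain
$$\tilde R_h(-\Delta v)=A_1T_2v+A_2T_1v\quad\text{on }\Omega_h. \tag{8}$$
So $e=v-v_h$ satisfies $Ae=A_1(v-T_2v)+A_2(v-T_1v)+r$. Testing with $\phi=A^{-1}e$ gives
$$|e|_0^2=(v-T_2v,A_1\phi)+(v-T_1v,A_2\phi)+(r,\phi).$$

It remains to show that $|A_i\phi|_0\le|e|_0$ and $|\phi|_\infty\le|\Omega|^{1/2}|e|_0$. Let $\partial_i^-$ denote the backward difference quotient. Expanding $|A_1\phi+A_2\phi|_0^2$ and summing the mixed term by parts, once in each variable, we find
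$$|e|_0^2=|A_1\phi|_0^2+|A_2\phi|_0^2+2h^2\sum(\partial_1^-\partial_2^-\phi)^2, \tag{9}$$
where the sum runs over the $|\Omega|/h^2$ nodes in $(0,L_1]\times(0,L_2]$. This gives the first bound. The second follows from (9) and the Cauchy–Schwarz inequality, because $\phi(x)$ is the sum of $h^2\partial_1^-\partial_2^-\phi$ over the nodes in $(0,x_1]\times(0,x_2]$. □

**Proof of Theorem 1:** For $v=y$ or $v=p$, Lemma 2 and (6) give $|v-v_h|_0\le c(h+|r|_{L_h^1})$. We use this three times.

(i) For the pair $(p,\tilde p)$ the residual is $y-\tilde R_hy$. By (6), $|p-\tilde p|_0\le ch$.

(ii) For the pair $(y,\tilde y)$ the residual is
$$\tilde R_h(\chi u)-\chi\Pi\tilde p=\big[\tilde R_h(\chi u)-u\,\tilde R_h\chi\big]+u\,\big[\tilde R_h\chi-\chi\big]+\chi\,\big[\Pi p-\Pi\tilde p\big].$$
At a node $x$, the first term is an average of $\chi\,(u-u(x))$, so its modulus is at most $\operatorname{osc}u(x)$. The second term has $L_h^1$-norm at most $m_h\max_{\bar\Omega}|u|$. The third has modulus at most $|p-\tilde p|/\nu$. By Lemma 1, (6), and (i),
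$$|y_h-y|_0\le|\tilde y-y|_0\le c(h+m_h).$$

(iii) For the pair $(p,p_h)$ the residual is $(y_h-y)+(y-\tilde R_hy)$. By (ii) and (6),
$$\nu\,|u_h-u|_0\le|p_h-p|_0\le c(h+m_h),$$
where the first inequality is the Lipschitz property of $\Pi$.

By (6), replacing the nodal values of $u,y,p$ with their cell means changes these errors by at most $ch$. This proves (4).

Finally, $|\chi-\tilde R_h\chi|\le1$, and this function vanishes at $x$ unless $Q_x$ meets $\partial\omega$. A curve of length $\ell$ splits into at most $1+\ell/h$ arcs of length at most $h$, each meeting a bounded number of the squares. Under the hypothesis on $\partial\omega$ we thus have $m_h\le ch$, and (5) follows. □

## 5. Higher-order accuracy

The computations in [2] show order $h^2$ for the state and the adjoint and order $h^{3/2}$ for the control. These rates are not proved there. For piecewise constant controls, second-order results are available under the hypothesis that the cells meeting the boundary of the active set have total area $O(h)$ [5, 14].

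Here such a hypothesis is unnecessary, because Lemma 2 measures the residual in $L_h^1$. We use instead the fact that the positive part $v^+$ of an $H^2$ function has a Hessian of finite mass. This is known from the work of Savaré [17], and we include the computation.

**Lemma 3.** *For every average $M$ and every $v\in H^2(\Omega)$,*
$$|v-Mv|_0+|v^+-M(v^+)|_{L^1_h}\le ch^2\|v\|_{H^2(\Omega)}.$$

**Proof:** On a square $Q$, every $w\in W^{2,1}(Q)$ differs from some affine function by at most $c\int_Q|D^2w|$ in the maximum norm. This is the embedding $W^{2,1}(Q)\subset C(\bar Q)$ [1] combined with the Bramble–Hilbert lemma [4]. By scaling, $c$ is independent of the size of $Q$. The averages are symmetric about $x$ and so reproduce affine functions. Consequently
$$|w(x)-Mw(x)|\le c\int_{Q_x}|D^2w|. \tag{10}$$
For $w=v$ the right-hand side is at most $ch\|D^2v\|_{L^2(Q_x)}$. Squaring and summing bounds the first term of the lemma.

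For the second term, by extension and density we may take $v$ smooth on $\mathbf R^2$ and supported in a fixed ball, and use its $H^2(\mathbf R^2)$-norm. Let $F(t)=\frac12\big(t+\sqrt{t^2+\varepsilon^2}\big)$, so that $0\le F'\le1$ and $F''\ge0$. For $w=F(v)$ we have
$$|D^2w|\le|D^2v|+F''(v)|\nabla v|^2,\qquad \int_{\mathbf R^2}F''(v)|\nabla v|^2=-\int_{\mathbf R^2}F'(v)\Delta v\le\int_{\mathbf R^2}|\Delta v| .$$
Summing (10) gives $|w-Mw|_{L_h^1}\le ch^2\|v\|_{H^2}$, with $c$ independent of $\varepsilon$. The claim follows because $w\to v^+$ uniformly as $\varepsilon\to0$. □

**Theorem 2.** *In addition to (1), assume $\omega=\Omega$ and $\underline u,\bar u\in H^2(\Omega)$. Then*
$$|u_h-u|_0+|y_h-R_hy|_0+|p_h-R_hp|_0\le ch^2 . \tag{11}$$
*If moreover $p$ is Lipschitz continuous, then $|u_h-R_hu|_0\le ch^{3/2}$.*

**Proof:** We have $u=\underline u+(p/\nu-\underline u)^+-(p/\nu-\bar u)^+$. Lemma 3 therefore gives, for every average $M$,
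$$|y-My|_0+|p-Mp|_0+|u-Mu|_{L_h^1}\le ch^2. \tag{12}$$
For $v=y$ or $v=p$, Lemma 2 now yields $|v-v_h|_0\le c(h^2+|r|_{L_h^1})$. The residuals in steps (i)–(iii) are
$$y-\tilde R_hy,\qquad(\tilde R_hu-u)+(\Pi p-\Pi\tilde p),\qquad(y_h-y)+(y-\tilde R_hy).$$
Using (12) and Lemma 1 we obtain, in turn,
$$|p-\tilde p|_0\le ch^2,\qquad |y_h-y|_0\le|\tilde y-y|_0\le ch^2,\qquad \nu|u_h-u|_0\le|p_h-p|_0\le ch^2 .$$
Together with (12) this proves (11).

If $p$ is Lipschitz continuous, then so is $u$, and
$$|u-R_hu|_0^2\le|u-R_hu|_\infty\,|u-R_hu|_{L_h^1}\le ch\cdot h^2.$$
Combining this with (11) gives the last assertion. □

The test problem (19)–(23) of [2] has $\omega=\Omega$, constant bounds, and a smooth adjoint. Theorem 2 therefore applies to it and gives the three rates reported in Table 1 of that paper.

## 6. Conclusions

For $\nu>0$ on a rectangle, the first-order estimates of Borzì and Kunisch follow from one monotonicity inequality and one inequality for the five-point operator. They hold for $L^2$ data, Lipschitz continuous bounds, and control regions bounded by finitely many rectifiable curves. For other measurable regions they hold with the additional term $m_h$. When the control acts on the whole domain and the bounds are also in $H^2$, the same steps give second-order accuracy for the state, the adjoint, and the nodal control, with no assumption on the active set.
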